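# Universality of the feasible Newton method for $Z$-eigenpairs of symmetric tensors of order at least three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Bai and Xu proved that their optimization based feasible Newton method finds a $Z$-eigenpair of a symmetric tensor, provided the iterates accumulate at a point satisfying the second order sufficient condition. We study the method without this proviso, in exact arithmetic and with the negative gradient as its substitute direction. For matrices the proviso is unnecessary, and the residual falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations. For every order $m\ge3$, the method is universal. Any polynomial map with rational coefficients is reproduced on a compact set, up to rescaling and geometrically decaying errors, by the iterates for a suitable tensor of order $m$. This happens from an open set of initial points, and every unit step is accepted. Consequently, for one fixed tensor of each order $m\ge 3$, convergence is undecidable, quadratically convergent runs admit no computable iteration bound, and the probability of success is not computable. These tensors are special and have large dimension. We also show that the companion method based on nonlinear equations can be trapped for an open set of tensors whenever $m,n\ge3$.

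## 1. Introduction

Denote by $\mathbb S^{[m,n]}$ the space of real symmetric tensors of order $m$ and dimension $n$, and by $\mathbb B$ the unit sphere of $\mathbb R^n$. A tensor $\mathcal A\in\mathbb S^{[m,n]}$ corresponds to a form of degree $m$ and a residual map,
$$
\phi(x)=\tfrac1m\mathcal Ax^m,\qquad F(x)=\nabla\phi(x)-m\phi(x)x .
$$
The $Z$-eigenvectors of $\mathcal A$, in the sense of Qi [2] and Lim [3], are the zeros of $F$ on $\mathbb B$. The Newton direction at $x\in\mathbb B$ is the vector $d\perp x$ such that
$$
u^T\big(\nabla^2\phi(x)-m\phi(x)I\big)d=-u^T\nabla\phi(x),\qquad\forall u\perp x. \tag{1}
$$
The bilinear form on the left, restricted to $x^\perp$, is the *reduced Hessian*. The second order sufficient condition holds at $x$ if it is positive definite.

Put $x(\alpha)=(x+\alpha d)/\|x+\alpha d\|$. The *local Newton method* replaces $x$ by $x(1)$; see [1,4]. A direction is a *curve descent direction* if $\phi(x(\alpha))<\phi(x)$ for all small $\alpha>0$. This holds when $F(x)^Td<0$ and fails when $F(x)^Td>0$. Li, Bai and Xu [1, Algorithm 2] globalized the local method as follows. They offer two substitute directions, of which we take the first.

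> **Algorithm N.** Fix $\sigma\in(0,\frac12)$, $\rho\in(0,1)$ and $x_0\in\mathbb B$. While $F(x_k)\ne0$:
>
> 1. If (1) is nonsingular and its solution is a curve descent direction, let $d_k$ be that solution. Otherwise let $d_k=-F(x_k)$.
> 2. Set $x_{k+1}=x_k(\alpha)$ for the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with $\phi(x_k(\alpha))\le\phi(x_k)+\sigma\alpha F(x_k)^Td_k$.

They proved that an accumulation point at which the second order sufficient condition holds is a $Z$-eigenvector [1, Theorem 2.7]. If the sequence converges to such a point, then the unit steplength is eventually accepted and the rate is quadratic [1, Theorem 2.8]. Two improvements suggest themselves: to remove the hypothesis on the accumulation point, and to bound the number of iterations before the quadratic phase. We show that neither is possible for $m\ge3$.

Several kinds of failure are known for related methods. Batterson and Smillie [5] found open sets of failure for Rayleigh quotient iteration on nonsymmetric matrices. Byrd et al. [6] studied Newton iterations that converge to nonstationary points. Mascarenhas [7,8] constructed objectives with Lipschitz continuous Hessians on which Newton's method with a line search approaches a cycle. Cartis et al. [9] showed that Newton's method can need nearly $\varepsilon^{-2}$ iterations on smooth functions.

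On the side of computability, convergence of Newton's method is undecidable in the real number model [10], a notion different from undecidability for rational inputs. Analytic maps can robustly simulate Turing machines [11] and have noncomputable basins [12], and smooth diffeomorphisms of the disk can be robustly universal [13]. Positivity of orbits was recently shown to be undecidable for polynomial maps, including homogeneous quadratic ones [14]. In [11–14] the map is designed freely. Here it must be the Newton map of a form of prescribed degree on the sphere, and each step must pass the line search.

Our main result, Theorem 3.4, says that these requirements still allow arbitrary polynomial dynamics, already for cubic forms. We borrow from [7,8] the idea of letting contracting variables of different weights supply the decrease of the objective. Section 4 uses Minsky's coding of counters [15] and error-contracting interpolation in the spirit of [11].

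Section 2 treats matrices. Section 3 proves the main result, and Section 4 derives its consequences for computability. Section 5 concerns the second method of [1], and Section 6 concludes.

All norms are Euclidean unless stated otherwise. We write $\mathbf 1$ for a vector of ones and $a^{(i)}$ for the $i$-th entry of $a$. A superscript $+$ marks the value after one step, and $C$ denotes positive constants that may change from line to line.

## 2. A convergence bound for symmetric matrices

We begin with $m=2$, where no hypothesis on the iterates is needed. The proof adapts the classical monotonicity of the residual in Rayleigh quotient iteration [16].

**Theorem 2.1.** *Let $\phi(x)=\frac12x^TAx$ with $A$ symmetric. From every initial point, Algorithm N satisfies $\sum_k\|F(x_k)\|^2\le C$, where $C$ depends only on $\|A\|$, $\sigma$ and $\rho$. In particular, at most $C\varepsilon^{-2}$ iterates have $\|F(x_k)\|>\varepsilon$.*

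*Proof.* Let $r_k=\|F(x_k)\|\le\|A\|$ and $\Delta_k=\phi(x_k)-\phi(x_{k+1})\ge0$, so that $\sum_k\Delta_k\le\|A\|$. At $x=x_k$ put $B=A-(x^TAx)I$. Then $F=Bx$ and $r_{k+1}\le\|Bx_{k+1}\|$. For $d\perp x$ we have
$$
\phi(x(\alpha))-\phi(x)=\frac{\alpha F^Td+\frac12\alpha^2d^TBd}{1+\alpha^2\|d\|^2}. \tag{2}
$$

For the Newton direction, $Bd=-F+\chi x$ with $\chi=F^Td=-d^TBd$. By (2), this direction is used only if $\chi<0$, and the line search condition becomes $1-\alpha/2\ge\sigma(1+\alpha^2\|d\|^2)$. If the accepted $\alpha$ is less than $1$, then $\alpha/\rho$ was rejected, so $\alpha^2\|d\|^2>c:=\rho^2(\frac1{2\sigma}-1)$. Whether or not $\alpha=1$, it follows that
$$
r_{k+1}^2\le\frac{(1-\alpha)^2r_k^2+\alpha^2\chi^2}{1+\alpha^2\|d\|^2}\le\frac{r_k^2}{1+c}+\frac{\Delta_k^2}{\sigma^2}.
$$

For $d=-F$, (2) shows that every $\alpha\le1/(4\|A\|)$ is acceptable. Hence $r_k^2\le C\Delta_k$, while $r_{k+1}\le(1+2\|A\|)r_k$.

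In both cases $r_{k+1}^2\le r_k^2/(1+c)+C\Delta_k$. Summing over $k$ proves the theorem. ∎

## 3. A tensor that realizes a given polynomial map

Throughout this section we fix $m\ge3$, a polynomial map $P:\mathbb R^l\to\mathbb R^l$ with rational coefficients, and a rate $\vartheta\in(0,1)$.

The construction starts from a cyclic system $a_j+Q_j(a_{j-1})=0$ with homogeneous quadratic maps $Q_j$. If only the block $a_j$ is nonzero, a Newton step erases it and writes $Q_{j+1}(a_j)$ into the next block. In Subsection 3.1 we make this motion attracting and compatible with the line search. In Subsection 3.2 we transfer it to the sphere, and in Subsection 3.3 we combine the estimates.

### 3.1. A model iteration

Every polynomial map is a composition of maps of degree at most two: append the monomials one degree at a time and finish with an affine map. Adding identity maps, we write $P=P_p\circ\cdots\circ P_{10}$, where $p$ is large and the set of distinct factors does not depend on $p$. Let $P_1,\dots,P_8$ be the identity of $\mathbb R^l$. Define homogeneous quadratic maps by
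$$
Q_j(s,s\zeta)=s^2\big(1,P_j(\zeta)\big)\quad(j\ne9),\qquad Q_9(s,s\zeta)=s^2(1-\zeta^{(1)})(1,\zeta).
$$
Block indices are taken modulo $p$. Set
$$
\gamma_8=2^{-p^2},\qquad\gamma_j=-1\quad(10\le j\le p-1),\qquad\gamma_j=1\ \text{ otherwise},\qquad\kappa=2^{-2^{p-10}}.
$$

Let $z=(z_0,\dots,z_{p-1})$ with $z_j=(a_j,\nu_j)$. Here $a_j$ lies in the target space of $Q_j$, its first entry is $s_j$, and $\nu_j$ is a scalar. For $\delta\ge0$ define $G=(G_0,\dots,G_{p-1})$ by
$$
G_j(z)=\begin{pmatrix}\big(1+(\gamma_j-1)s_{j-1}-(m-2)\delta\nu_{j+1}\big)a_j+\gamma_jQ_j(a_{j-1})\\[1mm]
\big(1-(m-2)\delta\nu_{j+1}\big)\nu_j+\delta\big(1-(m-3)\delta\nu_j\big)\|z_{j-1}\|^2\end{pmatrix}. \tag{3}
$$
Introduce scalars $t,\tau,\eta$ and a vector $y$ of the same size as $z$. For $\xi=(z,t,\tau,\eta,y)$ and $\beta\ge0$, let
$$
f(\xi)=y^TG(z)+t^3+t\tau^2+\eta\big(\tau-t\,c(z)\big)-\beta\,\ell(y)^m. \tag{4}
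$$
Here $c(z)=a_1^{(2)}$, and $-\ell(y)$ is the sum of the $2l+2$ entries of $y$ in the positions of $a_0$ and $a_1$. The degree of $f$ is at most $m$.

The coefficients $\gamma_j$ stabilize the motion, and the variables $\nu_j$ compensate for the curvature of the sphere. The term $t^3$ provides the decrease that the line search requires. The remaining ingredients $\tau,\eta,\ell$ and $Q_9$ end the motion when the data come near $\mathbf 1$.

The *model iteration* is the ordinary Newton iteration $\xi^+=\xi+v$, $\nabla^2f\,v=-\nabla f$, for $\delta=\beta=0$. Linearizing the partial derivatives of (4) gives $\nu_j^+=0$ and
$$
a_j^++(\gamma_j-1)\big(s_{j-1}a_j^++(s_{j-1}^+-s_{j-1})a_j\big)+\gamma_j\big(Q_j'(a_{j-1}^+)a_{j-1}-Q_j(a_{j-1})\big)=0, \tag{5}
$$
$$
\begin{gathered}
\tau^+=tc^++c(t^+-t),\qquad\eta^+=-2t\tau^+-2\tau(t^+-t),\\
6tt^+-3t^2+2\tau\tau^+-\tau^2=\eta c^++c(\eta^+-\eta),
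\end{gathered} \tag{6}
$$
$$
G'(z)^Ty^++\big(G'(z^+)-G'(z)\big)^Ty=\big(t\eta^++\eta(t^+-t)\big)\nabla c. \tag{7}
$$
The block structure of the Hessian also gives
$$
|\det\nabla^2f|=(\det G'(z))^2\,|6t+4c\tau+2tc^2|. \tag{8}
$$

We say that $z$ is in *phase $j$* if $z_i=0$ for all $i\ne j$. The only off-diagonal blocks of $G'(z)$ are then in positions $(j,j-1)$ and $(j+1,j)$. Thus $G'(z)$ is nonsingular when $1+(\gamma_{j+1}-1)s_j\ne0$. By (5), $z^+$ is in phase $j+1$ and
$$
a_{j+1}^+=\frac{\gamma_{j+1}Q_{j+1}(a_j)}{1+(\gamma_{j+1}-1)s_j}. \tag{9}
$$

For $t>0$ put $W=(\tau/t,\eta/t^2,y/t^3)$. When $z,t,\tau,\eta,y$ have weights $0,1,1,2,3$, the model function is homogeneous of weight $3$. Hence $z^+$, $W^+$ and $t^+/t$ depend only on $(z,W)$.

We call a step *good* if the Hessian is nonsingular and
$$
0<t^+<\tfrac35t,\qquad f(\xi^+)-f(\xi)<\tfrac12\nabla f(\xi)^Tv<0. \tag{10}
$$
If $G'(z)$ is nonsingular, $W=0$ and $c=c^+=0$, then $W^+=0$ and $t^+=t/2$. Such a step is good, because $f(\xi^+)-f(\xi)=-\frac78t^3$ and $\nabla f^Tv=-\frac32t^3$.

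Let $h_1=(1-\frac1{2m})^{1/2}$.

**Lemma 3.1.** *There is $c_1>0$, depending only on $l$ and $m$, with the following properties. Start the model in phase $0$ with $\|a_0\|_\infty\le3$, $t>0$, $\nu_0=0$ and $W=0$.*

*(i) If $|a_0^{(2)}|\le c_1$, the first six steps are good.*

*(ii) If $\|a_0-\mathbf 1\|_\infty\le c_1$, the first six steps have nonsingular Hessians and keep $t>0$, and the first one has $\nabla f^Tv>0$. Moreover, the cosine of the angle between $(a_0,s_0a_0)$ and $\mathbf 1$ exceeds $h_1$.*

*In both cases $W=0$ after six steps. This remains true for all sufficiently small initial $(\nu_0,W)$.*

*Proof.* In a phase $j$ with $0\le j\le6$, the matrix $G'(z)$ is the identity plus one block in position $(j+1,j)$, given by the derivative of $a\mapsto a^{(1)}a$. So, starting from $W=0$, the quantities in (6)–(10) for these six steps depend on neither $P$ nor $p$.

If $a_0^{(2)}=0$, then $c$ vanishes along the orbit and the steps are good. Continuity and compactness give (i).

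For (ii), take $a_0=\mathbf 1$ and $t=1$. Then $c=1$ in phase $1$ and $c=0$ in the other phases. By (6), the triple $(t,\tau,\eta)$ takes the values
$$
(1,0,0),\qquad(\tfrac12,1,-2),\qquad(\tfrac{25}{32},\tfrac9{32},-\tfrac{27}{32}).
$$
Afterwards $t^+=t/2+\tau^2/(6t)>0$. The determinant (8) never vanishes. In the first step, $G(z)=-G'(z)(z^+-z)$ and (7) give $G(z)^Ty^+=-\eta^+c^+=2$. Therefore $\nabla f^Tv=2-\frac32>0$, and (ii) follows by continuity.

Finally, allow a small initial $(\nu_0,W)$. Since $c=0$ outside phase $1$, (6) gives $\tau=0$ after three steps and $\eta=0$ after four. The right side of (7) then vanishes. In a step from phase $j\in\{4,5\}$, the vector $y^+$ is consequently supported in blocks $j,j+1$ and is a linear function of blocks $j+1,j+2$ of $y$. The fifth step leaves $y$ in blocks $4,5$. The sixth reads only blocks $6,7$, so it gives $y=0$. ∎

Fix a rational number $c_0$ with $0<c_0\le\min\{c_1/4,1/16\}$, and put
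$$
D_0=[-c_0,c_0]\times[-2,2]^{l-1},\qquad D_1=[1-c_0,1+c_0]^l .
$$
These boxes depend only on $l$ and $m$. Near phase $0$ we describe $(z,W)$ by coordinates $(s,\zeta,V,J)$, where
$$
a_0=s(1,\zeta),\qquad V=(\nu_0,W),\qquad J=(z_1,\dots,z_{p-1}).
$$
A *cycle* consists of $p$ steps, and a star marks the value after one cycle.

**Lemma 3.2.** *Let $p$ be sufficiently large. Start the model with $|s-1|\le\kappa$, $V=0$ and $J=0$.*

*(i) If $\zeta\in D_0$, all steps of the cycle are good and $s_j\in[\frac12,2]$ in each phase $j$. Moreover,*
$$
|s^*-1|\le\kappa/2,\qquad V^*=0,\qquad\|\partial J^*/\partial J\|\le\vartheta/4 .
$$
*The first two relations also hold for all sufficiently small initial $V$.*

*(ii) If $\zeta\in D_1$, all subsequent Hessians are nonsingular and $t$ stays positive. The value of $(z,W)$ after $k$ cycles tends to zero, uniformly in $(s,\zeta)$.*

*Proof.* Constants in this proof do not depend on $p$. For large $p$ we have $\kappa\le c_0$, so Lemma 3.1 covers the first six steps. The remaining steps of the cycle have $W=0$ and $c=c^+=0$. It is therefore enough to study $z$.

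Along the orbit, (9) gives
$$
s_7=s^{128},\qquad s_8=\frac{s_7^2}{s_7-(s_7-1)/\gamma_8},\qquad s_9=s_8^2(1-\zeta^{(1)}).
$$
Since $\kappa/\gamma_8\to0$, we have $s_8\to1$ uniformly as $p\to\infty$. Thus $s_9$ is within $1/8$ of $1$ in case (i), and within $1/8$ of $0$ in case (ii).

The next $p-10$ steps apply $s\mapsto s^2/(2s-1)$. This map replaces a distance $e\le1/4$ from either $0$ or $1$ by at most $2e^2$, so the distance ends up at most $\kappa^2/2$. The last step squares $s$. This proves the claims about $s$ and the steps in (i).

In case (ii), we obtain $\|a_0^*\|\le C\kappa$. By (9), $\|a_{j+1}^+\|\le C\|a_j\|^2$ whenever $\|a_j\|\le1/4$. Lemma 3.1(i) applies in all later cycles, and (ii) follows.

It remains to estimate the derivative in (i). Perturb the initial $J$ and consider the step from phase $j$. Up to terms $O(\|J\|^2)$, (5) gives $a_i^+=0$ for $i\notin\{j,j+1,j+2\}$, and
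$$
a_j^+=(\gamma_j-1)s_{j-1}a_j,\qquad
a_{j+2}^+=-(\gamma_{j+2}-1)s_{j+1}^+a_{j+2}-\gamma_{j+2}Q_{j+2}'(a_{j+1}^+)a_{j+1}.
$$
For $j=0$, the terms with a factor $\gamma_i-1$ vanish because $\gamma_0=\gamma_2=1$. For $j\ge1$ they are $O(\|J\|^2)$ by induction. Thus, among the blocks that should be zero, only the one just ahead of the active block carries a first order error. That error is multiplied by $-\gamma_{j+2}Q_{j+2}'(a_{j+1}^+)$ in each step. The matrices $Q_i'$ are bounded along the orbit, so
$$
\|\partial J^*/\partial J\|\le C^p\prod_j|\gamma_j|=C^p2^{-p^2}\le\vartheta/4
$$
for large $p$. ∎

From now on $p$ is fixed so that Lemma 3.2 holds and $(3/5)^p\le\vartheta$.

### 3.2. The iteration on the sphere

For $\delta>0$, let $\phi$ be the form of degree $m$ determined by
$$
\phi(1,\delta\xi)=f(\xi). \tag{11}
$$
Put $X=(1,\delta\xi)$, $M=\delta^2I$, $N=1+\xi^TM\xi$ and $b=M\xi/N$. The tangent vectors at $x=X/\sqrt N$ have the form
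$$
d=N^{-1/2}\big((0,\delta v)-(b^Tv)X\big).
$$
Substitute such vectors into (1), and use Euler's identities $X^T\nabla\phi(X)=m\phi(X)$ and $\nabla^2\phi(X)X=(m-1)\nabla\phi(X)$. The local Newton step becomes
$$
\begin{gathered}
Hv=-g,\qquad\xi^+=\xi+\frac{v}{1-b^Tv},\qquad g=\nabla f-mfb,\\
H=\nabla^2f-(m-1)(b\nabla f^T+\nabla fb^T)+m^2fbb^T-\frac{mf}NM ,
\end{gathered} \tag{12}
$$
provided $b^Tv<1$. In addition,
$$
\phi(x)=N^{-m/2}f(\xi),\qquad F(x)^Td=N^{-m/2}g^Tv. \tag{13}
$$

The Hessian degenerates as $t\to0$, but a rescaling removes this difficulty. Let $\Lambda=\operatorname{diag}(I,t,t,t^2,t^3I)$, so that $\xi=\Lambda(z,1,W)$. Replace $v$ by $\Lambda v$ and multiply $Hv=-g$ by $t^{-3}\Lambda$. By weighted homogeneity, the result is again (12), with
$$
\xi\ \text{ replaced by }(z,1,W),\qquad M\ \text{ by }\delta^2\Lambda^2,\qquad\beta\ \text{ by }\beta t^{3m-3}. \tag{14}
$$

System (14) makes sense at $t=0$, where it does not depend on $\beta$. At $t=\delta=0$ it is the model. Hence, near any model step with nonsingular Hessian and $t^+/t>0$, the quantities
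$$
z^+,\quad W^+,\quad t^+/t,\quad\phi(x)/t^3,\quad\phi(x^+)/t^3,\quad F(x)^Td/t^3
$$
are smooth functions of $(z,W,t,\delta)$, including at $t=0$ and $\delta=0$. By (10) and (13), near a good model step we have
$$
0<\frac{t^+}t<\frac35,\qquad\frac{\phi(x^+)-\phi(x)}{t^3}<\frac12\,\frac{F(x)^Td}{t^3}<0. \tag{15}
$$
When $t,\delta>0$, Algorithm N therefore takes the full Newton step, for every $\sigma<\frac12$.

An error of order $\delta$ in each cycle would not decay. The next lemma shows that the variables $\nu_j$ eliminate this error from the data.

**Lemma 3.3.** *Let $t=0$, let $z$ be in phase $j$, and suppose that $G'(z)$ is nonsingular at $\delta=0$. For small $\delta$, whenever the step (14) is defined, $z^+$ is in phase $j+1$ and $a_{j+1}^+$ is a scalar multiple of $Q_{j+1}(a_j)$.*

*Proof.* At $t=0$, the matrix $M$ and the vector $b$ vanish outside the $z$-coordinates. With $\Delta=z^+-z$, the $y$-rows of (12) are equivalent to
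$$
G'(z)\Delta+\Big(1-(m-2)\frac{\delta^2z^T\Delta}N\Big)G(z)=0. \tag{16}
$$
For small $\delta$, this linear system in $\Delta$ is nonsingular. It suffices to exhibit a solution with $z^+$ in phase $j+1$.

Put $R=\delta^2\|z\|^2$ and $r=R/(1+R)$, and take $\nu_{j+1}^+=r/\delta$. Since $z^Tz^+=0$, the coefficient of $G(z)$ in (16) is $1+(m-2)r$. All blocks of (16) other than $j$ and $j+1$ vanish. Block $j$ reads
$$
-\big(1+(m-2)\delta\nu_{j+1}^+\big)z_j+\big(1+(m-2)r\big)z_j=0,
$$
which holds. The last row of block $j+1$, multiplied by $\delta$, is
$$
r-2R-(m-3)rR+\big(1+(m-2)r\big)R=r(1+R)-R=0.
$$
The other rows of that block give
$$
a_{j+1}^+=\frac{\gamma_{j+1}\big(1-(m-2)r\big)}{1+(\gamma_{j+1}-1)s_j}\,Q_{j+1}(a_j).\qquad∎
$$

### 3.3. The realization theorem

Let $\pi(x)$ be the coordinate $\zeta$ of a point $x\in\mathbb B$. Each entry of $\pi(x)$ is a ratio of two entries of $x$.

**Theorem 3.4.** *For $m$, $P$ and $\vartheta$ as above, there are integers $n,p$ and a tensor $\mathcal A\in\mathbb S^{[m,n]}$ with rational entries that have the following property. For every $\bar\zeta\in\mathbb R^l$ and $\varepsilon\in(0,1)$ there is a nonempty open set $\Omega(\bar\zeta,\varepsilon)\subset\mathbb B$ on which $\|\pi(x)-\bar\zeta\|<\varepsilon$. Start Algorithm N in this set, with any $\sigma$ and $\rho$, and put $\zeta_k=\pi(x_{pk})$. If $\zeta_0,\dots,\zeta_{T-1}\in D_0$, then:*

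*(i) The first $pT$ iterations use the Newton direction and the unit steplength. Moreover,*
$$
\|F(x_i)\|\ge1\quad(0\le i<pT),\qquad\|\zeta_k-P(\zeta_{k-1})\|\le\varepsilon\vartheta^k\quad(1\le k\le T).
$$

*(ii) If also $\zeta_T\in D_1$, Algorithm N converges quadratically to a $Z$-eigenvector satisfying the second order sufficient condition. The local Newton method, started at the same point, converges to the $Z$-eigenvector $e_1=(1,0,\dots,0)^T$.*

*For rational $\bar\zeta$ and $\varepsilon$, the set $\Omega(\bar\zeta,\varepsilon)$ is semialgebraic over $\mathbb Q$, with a description computable from $\bar\zeta$ and $\varepsilon$.*

*Proof.* We use the form (11), and choose in turn $\delta$, $\beta$ and the initial size of $t$. For $i=0,1$, let $\Sigma_i$ be the compact set
$$
|s-1|\le\kappa,\qquad\zeta\in D_i,\qquad\|V\|\le\sqrt\delta,\qquad\|J\|\le\delta .
$$

*Step 1: the choice of $\delta$.* In this step $t=0$, so nothing depends on $\beta$. The point $x$ has $t=\tau=\eta=0$ and $y=0$. By (4) and (11), $F(x)$ vanishes outside the $y$-coordinates, where it equals
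$$
\delta^{-1}N^{-(m-1)/2}G(z). \tag{17}
$$
We claim that three properties hold for all small $\delta$.

(a) From $\Sigma_0$, the steps of a cycle satisfy (15) and $\|F\|>2$, and
$$
|s^*-1|\le\tfrac34\kappa,\quad\|V^*\|\le\tfrac12\sqrt\delta,\quad\|J^*\|\le\tfrac12\vartheta\|J\|,\quad\|\zeta^*-P(\zeta)\|\le C\|J\|. \tag{18}
$$
Indeed, (15) follows from Lemma 3.2(i) and compactness. The residual bound follows from (17), because $G_j(z)$ contains the entry $s_j\ge\frac12$ in phase $j$ of the model. Lemma 3.2(i) also gives $|s^*-1|\le\kappa/2+C\delta$ and $\|V^*\|\le C\delta$. By Lemma 3.3, $J^*=0$ and $\zeta^*=P(\zeta)$ hold exactly when $J=0$. By continuity, $\|\partial J^*/\partial J\|\le\vartheta/2$ on $\Sigma_0$. The mean value inequality now gives the last two bounds.

(b) On $\Sigma_1$, the smooth extension of $F^Td/t^3$ is positive, and
$$
\omega^T\frac{x-F(x)}{\|x-F(x)\|}>h_1, \tag{19}
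$$
where $\omega$ is the unit vector in the direction of $\nabla\ell$, placed in the $y$-coordinates. The first assertion follows from Lemma 3.1(ii). By (17), the left side of (19) tends uniformly, as $\delta\to0$, to the cosine considered in that lemma.

(c) There is a closed ball $U$ about $(z,W)=0$, in a suitable norm, on which
$$
\|(z^+,W^+)\|\le\tfrac12\|(z,W)\|,\qquad 0<t^+/t<\tfrac35 .
$$
The local method takes $\Sigma_1$ into the interior of $U$ in a fixed number of steps.

To see this, note that the origin is fixed for all small $\delta$. There $b=0$, and (14) is solved by the vector $v$ whose only nonzero entry is $-\frac12$, in the $t$-position. By (5)–(7), the Jacobian of the model map at the origin is strictly block triangular in the order $z,\tau/t,\eta/t^2,y/t^3$. Its operator norm is therefore less than $1/4$ in a suitable norm. This yields $U$, independently of small $\delta$. Entry into $U$ follows from Lemma 3.2(ii) and continuity.

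Fix a rational $\delta\in(0,1)$ for which (a)–(c) hold.

*Step 2: the choice of $\beta$.* We can write $\phi=\phi_0-\beta'(\omega^Tx)^m$, where $\phi_0$ is now fixed and $\beta'$ is a fixed positive multiple of $\beta$. Choose $h_0$ with $(1-\frac1m)^{1/2}<h_0<h_1$, and let
$$
\Gamma=\{x\in\mathbb B:(\omega^Tx)^m\ge h_0^m\}.
$$
With $h=\omega^Tx$, the reduced Hessian of $-(\omega^Tx)^m$ at $x\in\Gamma$ takes on $d\perp x$ the value
$$
mh^{m-2}\big(h^2\|d\|^2-(m-1)(\omega^Td)^2\big)\ge mh^{m-2}(mh^2-m+1)\|d\|^2 .
$$
It is thus uniformly positive definite on $\Gamma$. We can therefore fix an integer $\beta$ so large that:

- the reduced Hessian of $\phi$ is positive definite on $\Gamma$;
- if $\hat x\in\mathbb B$ and $\omega^T\hat x>h_1$, then $\{x\in\mathbb B:\phi(x)\le\phi(\hat x)\}\subset\Gamma$;
- on $\Sigma_1$ at $t=0$, the point $\hat x=(x-F)/\|x-F\|$ satisfies $\phi(\hat x)<\phi(x)-\|F(x)\|^2$.

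For the last requirement we use (19) and the fact that $\phi(x)$ and $F(x)$ do not depend on $\beta$ at $t=0$.

*Step 3: small positive $t$.* By smoothness and compactness, there are $t_*>0$ and $C_1\ge1$ such that the strict inequalities above persist for $0<t\le t_*$, and such that on $\Sigma_0$, (18) implies
$$
\begin{gathered}
|s^*-1|\le\kappa,\qquad\|V^*\|\le\sqrt\delta,\qquad0<t^*\le\vartheta t,\\
\|J^*\|\le\tfrac12\vartheta\|J\|+C_1t,\qquad\|\zeta^*-P(\zeta)\|\le C_1(\|J\|+t).
\end{gathered} \tag{20}
$$

On $\Sigma_1$ we have $F^Td>0$, so Algorithm N discards the Newton direction. By Step 2 it accepts the unit gradient step, and all later iterates lie in $\Gamma$. There the Newton direction satisfies $F^Td\le-\|F\|^2/C$ and $\|d\|\le C\|F\|$. The steplengths are consequently bounded below, so $F(x_k)\to0$ and $x_{k+1}-x_k\to0$. The zeros of $F$ in $\Gamma$ are nondegenerate, hence finite in number. The sequence therefore converges to one of them, quadratically by [1, Theorem 2.8].

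After decreasing $t_*$ if necessary, the local method takes $\Sigma_1$ into $U$ and stays there. It then satisfies $\|(z^+,W^+)\|\le\frac12\|(z,W)\|+Ct$ and $0<t^+\le\frac35t$. Hence $\xi\to0$ and $x_k\to e_1$. This point is a $Z$-eigenvector because $f(0)=0$ and $\nabla f(0)=0$.

*Step 4: induction over cycles.* Let $C_2=2C_1/\vartheta$. Fix a rational $r_0>0$ with
$$
r_0\le t_*,\qquad C_2r_0\le\delta,\qquad C_1(C_2+1)r_0\le\vartheta .
$$
Define $\Omega(\bar\zeta,\varepsilon)$, in the hemisphere $x^{(1)}>0$, by
$$
|s-1|<\kappa,\quad\|\zeta-\bar\zeta\|<\varepsilon,\quad\|V\|<\delta,\quad\|J\|<r_0\varepsilon,\quad0<t<r_0\varepsilon .
$$
By (20) and induction, after $k\le T$ cycles we have
$$
|s-1|\le\kappa,\quad\|V\|\le\sqrt\delta,\quad 0<t\le r_0\varepsilon\vartheta^k,\quad\|J\|\le C_2r_0\varepsilon\vartheta^k .
$$
So the state lies in $\Sigma_0$ for $k<T$, and (15) and (20) give (i). If $\zeta_T\in D_1$, the state after $T$ cycles lies in $\Sigma_1$, and Step 3 gives (ii). ∎

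Any compact set can be moved into $D_0$ by conjugating $P$ with a rational dilation. Suppose that $P$ maps such a set into its interior, that $\bar\zeta$ is an interior point, and that $\varepsilon$ is small. Then (i) holds for every $T$. Algorithm N accepts the unit step forever and follows $P$ with errors decaying at the prescribed rate, while its residual never falls below $1$.

## 4. Undecidability of convergence

In this section we apply Theorem 3.4 to a polynomial map that simulates a counter machine within $D_0$.

A *shuttle machine* has finitely many states, one of which is halting, and two counters $A_1,A_2$ holding nonnegative integers. Each nonhalting state $i$ specifies a *source* counter, an increment $r(i)\in\{0,1,2,3\}$, and two successor states $i',i''$. One step acts as follows.

- If the source is positive, decrease it by one, add $r(i)$ to the other counter, and enter $i'$. The state $i'$ is nonhalting and has the same source.
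- If the source is zero, enter $i''$. This state is halting or has the other source.

A *pass* is a maximal sequence of steps with the same source. On input $w\ge1$, the machine starts in a fixed state $i_0$ with source $A_1$ and counters $(w,0)$.

By Minsky's theorem [15, Chapter 14], there is a fixed two-counter program, using increments, decrements and zero tests, whose halting is undecidable from the initial contents $(a,b)$. Represent these contents by $2^a3^b$. One pass can multiply this number by $2$ or $3$, copy it while recording its residue modulo $6$, divide a multiple of $2$ or $3$ by that factor, or erase it. Hence there is a shuttle machine with an undecidable halting set that halts only with both counters zero. We fix such a machine.

Take $l=3$. Give the nonhalting states distinct rational codes $q_i\in[0,c_0/2]$, and give the halting state the code $1$. By Hermite interpolation, choose rational polynomials $L_i$ with $L_i(q_j)=\delta_{ij}$, whose first five derivatives vanish at all codes. Choose a rational polynomial $Z$ with $Z(0)=0$ and $Z(1)=1$, whose first five derivatives vanish at $0$ and $1$.

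A counter value $A$ will be represented by $\mu^A$, where $\mu>0$ is a small rational number. For a state $i$ with source $A_1$, set
$$
\Pi_i(u_1,u_2)=\big(1-Z(u_1)\big)\big(q_{i'},\,u_1/\mu,\,\mu^{r(i)}u_2\big)+Z(u_1)\big(q_{i''},\,1,\,u_2\big).
$$
For source $A_2$, interchange the roles of the counters. Summing over the nonhalting states, define
$$
P(q,u_1,u_2)=\sum_iL_i(q)\,\Pi_i(u_1,u_2).
$$

**Lemma 4.1.** *Let $\mu$ be sufficiently small, independently of $w$ and $T$. Suppose that the machine makes at least $T$ steps on input $w$, with configurations $(i_k,A_{1,k},A_{2,k})$. Let $\zeta_k=(\hat q_k,u_{1,k},u_{2,k})$ satisfy*
$$
\|\zeta_0-(q_{i_0},\mu^w,1)\|\le\mu^{w+2},\qquad\|\zeta_k-P(\zeta_{k-1})\|\le\mu^{w+2+4k}\quad(1\le k\le T).
$$
*Then, for $k\le T$ and $j=1,2$, we have $u_{j,k}>0$ and*
$$
e_k:=|\hat q_k-q_{i_k}|\le\mu,\qquad E_{j,k}:=\big|\log(u_{j,k}\mu^{-A_{j,k}})\big|\le\mu .
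$$

*Proof.* Constants in this proof are independent of $\mu$, $w$ and $k$. Initially all errors are at most $2\mu^2$. Suppose that the claim holds up to time $k<T$. By symmetry, assume that the source is $A_1$, with value $A$, and put $\omega_k=\mu^{5+\max\{A,1\}}$.

Each $L_i(\hat q_k)$ differs from $0$ or $1$, as appropriate, by at most $Ce_k^6$. If $A\ge1$, then $|Z(u_1)|\le Cu_1^6\le C\omega_k$. If $A=0$, then $|1-Z(u_1)|\le C\omega_k$. It follows that
$$
e_{k+1}\le C(e_k^6+\omega_k)+\mu^{k+3}\le\mu. \tag{21}
$$

The intended new counter coordinates are $(u_1/\mu,\mu^{r(i_k)}u_2)$ if $A\ge1$, and $(1,u_2)$ if $A=0$. There are three sources of relative error.

- The intended value of the $j$-th counter coordinate is at least $\mu^3u_j$, while that coordinate of every $\Pi_i$ is at most $Cu_j/\mu$ in absolute value. So the errors in the $L_i$ contribute at most $C\mu^{-4}e_k^6$.
- The error in $Z$ contributes at most $C\mu^{-4}\omega_k$. For the source coordinate with $A\ge1$, this uses $\mu|Z(u_1)|/u_1\le C\mu^{5A+1}$.
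- The new counter values are at most $w+3(k+1)$. So the perturbation of $\zeta_{k+1}$ contributes at most $2\mu^{k+3}$.

Therefore $u_{j,k+1}>0$ and
$$
E_{j,k+1}\le E_{j,k}+C\mu^{-4}(e_k^6+\omega_k)+C\mu^{k+3}. \tag{22}
$$
The term $E_{j,k}$ is absent when counter $j$ is the source and equals zero. We call such a step a *reset* of counter $j$.

The sources alternate between passes. Hence the steps from the last reset of counter $j$, or from the start, through step $k$ lie in at most three passes. Within a pass the source decreases strictly, so $\sum\omega_i\le C\mu^6$ over these steps. By (21), $e_{i+1}\le e_i/2+C\omega_i+\mu^{i+3}$. Over the same steps this gives $\sum e_i\le3\mu$, and thus $\sum e_i^6\le3\mu^6$. Summing (22) yields $E_{j,k+1}\le C\mu^2\le\mu$, which completes the induction. ∎

**Theorem 4.2.** *For every $m\ge3$ there are $n$, a rational tensor $\mathcal A\in\mathbb S^{[m,n]}$, and a computable sequence of nonempty open semialgebraic sets $\Omega_w\subset\mathbb B$ such that the following holds for all $x_0\in\Omega_w$, $\sigma$ and $\rho$.*

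*(i) If the machine does not halt on $w$, Algorithm N coincides with the local Newton method, and $\|F(x_k)\|\ge1$ for all $k$.*

*(ii) If it halts after $T$ steps, then $\|F(x_k)\|\ge1$ for $k<T$, and both methods converge to $Z$-eigenvectors. For Algorithm N, the limit satisfies the second order sufficient condition and the rate is quadratic.*

*Proof.* Fix $\mu\le c_0/2$ as in Lemma 4.1. Apply Theorem 3.4 to $P$ with $\vartheta=\mu^4$, and let
$$
\Omega_w=\Omega\big((q_{i_0},\mu^w,1),\,\mu^{w+2}\big).
$$
The bounds of Lemma 4.1 place $\zeta_k$ in $D_0$ before the machine halts, and in $D_1$ when it halts. Theorem 3.4(i) supplies the hypothesis of that lemma for the next cycle. Induction, followed by Theorem 3.4(ii) in the halting case, proves the assertions. ∎

**Corollary 4.3.** *For this tensor, the following statements hold.*

*(i) Given a rational $x_0\in\mathbb B$, it is undecidable whether Algorithm N converges to a $Z$-eigenvector. The same is true of the local Newton method.*

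*(ii) No computable function of a rational $x_0\in\mathbb B$ bounds the first $k$ for which Algorithm N has $\|F(x_k)\|<1$. This remains true if the bound is required only for runs converging quadratically to a point that satisfies the second order sufficient condition.*

*(iii) Let $\sigma$, $\rho$ and a tolerance $\varepsilon\in(0,1)$ be rational. The probability that Algorithm N reaches $\|F\|\le\varepsilon$ from a uniformly random $x_0\in\mathbb B$ is not a computable real number.*

*Proof.* Rational points are dense in $\mathbb B$, so one can be found in $\Omega_w$ by enumeration. This gives (i). A bound as in (ii) would bound the halting time of the machine, and so would decide its halting set.

For (iii), let $S$ be the set of successful initial points. Let $S_k$ consist of those that succeed within $k$ iterations, each with at most $k$ backtracking steps. The sets $S_k$ increase to $S$ and have computable semialgebraic descriptions over $\mathbb Q$.

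Emptiness and inclusion of such sets are decidable [17]. Their measures are computable as well: the boundary has measure zero, and the interiors of the set and of its complement can be exhausted by rational caps.

If $\operatorname{vol}(S)$ were computable, we could find, for each $w$, an index $k$ with $\operatorname{vol}(S\setminus S_k)<\operatorname{vol}(\Omega_w)$. By Theorem 4.2, $\Omega_w$ is contained in $S$ if the machine halts on $w$, and is disjoint from $S$ otherwise. Halting would then be equivalent to the decidable condition $\Omega_w\cap S_k\ne\emptyset$, a contradiction. ∎

## 5. A trap for the nonlinear equations based method

The second method of [1], their Algorithm 3, decreases $\theta=\frac12\|F\|^2$. It moves to $x(\alpha)$ with $\alpha\in(0,1]$, where $d$ solves (1). When (1) has no solution, we again take the first of the proposed substitutes, $d=-\nabla\theta$. This method succeeded in every experiment of [1]. The following elementary example, which stalls near a singular Jacobian as in [6], shows that it can fail for an open set of tensors.

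**Theorem 5.1.** *For all $m,n\ge3$ there is a nonempty open set of pairs $(\mathcal A,x_0)\in\mathbb S^{[m,n]}\times\mathbb B$ for which the residuals of all iterates produced by this method are bounded away from zero.*

*Proof.* In the next formula, subscripts denote coordinates. Let
$$
\phi(x)=x_1^{m-1}x_2+mx_1^{m-3}x_2^3+Kx_2^{m-1}x_3+\tfrac L2x_1^{m-2}\sum_{i\ge3}x_i^2 .
$$
Consider the half circle $(\cos t,\sin t,0,\dots,0)$, $|t|\le\pi/2$, and let $\psi(t)$ be the restriction of $\phi$ to it. On this half circle,
$$
\|F\|^2=\psi'(t)^2+K^2\sin^{2m-2}t,\qquad\psi'(t)^2=1+(3m+2)t^2+O(t^4).
$$
The function $\psi$ does not depend on $K$ or $L$. Fix $K$ so large that $\|F\|>1$ for $0<|t|\le\pi/2$.

In the coordinates $u=(x_2,\dots,x_n)$ near $e_1$,
$$
\|F\|^2=1+L^2\sum_{i\ge3}x_i^2+q(u)+O(\|u\|^3).
$$
The quadratic form $q$ does not depend on $L$, and its coefficient of $x_2^2$ is $3m+2$. For large $L$, the point $e_1$ is thus a strict local minimizer of $\theta$ on $\mathbb B$. It is then the unique minimizer in some compact neighborhood $\Gamma$ of the half circle.

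At $e_1$ we have $F=e_2$, and the reduced Hessian is $\operatorname{diag}(0,L,\dots,L)$. As the point tends to $e_1$ and the tensor tends to the given one, solutions of (1) must therefore diverge in norm, and their directions tend to $\pm e_2$. All their trial points then lie in $\Gamma$. Multiplying the tensor by a small positive number preserves these facts and makes the steps along $-\nabla\theta$ as short as we wish.

Hence there is a neighborhood $U\subset\Gamma$ of $e_1$ from which all trial points lie in $\Gamma$, for all nearby tensors. If the initial point is close enough to $e_1$ and the tensor is close enough to the given one, every point of $\Gamma$ at which $\theta$ does not exceed its initial value belongs to $U$. By induction the iterates stay in $U$, where $\|F\|$ is bounded away from zero. ∎

This is consistent with [1, Lemma 3.1], which concerns zeros of the full gradient $\nabla\theta$. At $e_1$ only its tangential part vanishes.

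## 6. Conclusion

Order two is the exact limit for an unconditional convergence theorem for Algorithm N. For matrices the residual always tends to zero, with a uniform iteration bound. From order three on, the method can follow arbitrary polynomial dynamics while accepting every unit step. The hypothesis of its global convergence theorem cannot be dropped, and even when it holds, the time before quadratic convergence has no computable bound.

The tensors of Sections 3 and 4 are not generic, and we have not estimated their dimension. The construction uses Newton directions that become nearly orthogonal to the gradient, so it does not apply to variants of Algorithm N that impose a uniform angle condition. Whether Algorithm N converges from every initial point for a generic symmetric tensor is left open.
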